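# Parallel Stepsize Computation for Dual Coordinate Ascent with Separable Costs: Tight Oracle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual coordinate ascent for the strictly convex program

$$\min\{f(x)\mid Ex\ge b\}$$

uses stepsizes that remove a fixed fraction of the residual of one constraint without changing its sign. When $f$ is block separable and the constraint involves $d$ blocks, a rule of Tseng finds such a stepsize in one parallel round, but guarantees a fraction of only about $1/d$. We ask how much $k$ rounds can guarantee. We use an oracle model with no bound on the conditioning of $f$. In each round, each of $d$ processors answers $w$ gradient, inverse gradient or proximal queries about its own block along the search direction.

We show that the best deterministic guarantee lies between $\frac14d^{-1/K}$ and $64\,d^{-1/K}$, where $K=(w+1)^k-1$. If failure with probability $\delta\le1/2$ is tolerated, then $d$ is replaced by $D=\min\{d,\log_2(1/\delta)\}$, up to constant factors and two extra rounds. Halving the residual takes $\log_{w+1}\log_2(2D)+O(1)$ rounds. For $k=w=1$, no rule that never overshoots can guarantee more than $1/d$, even in expectation. If overshooting is allowed, exponentially distributed shares maximize the worst case success probability of Tseng's rule as $d\to\infty$.

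KEY WORDS: dual coordinate ascent, inexact line search, separable cost, parallel oracle complexity

## 1. Introduction

We study the convex program

$$\text{Minimize } f(x)=\sum_J f_J(x_J)\quad\text{subject to } Ex\ge b, \tag{P}$$

where the subvectors $x_J$ partition $x$ and each $f_J$ may take the value $+\infty$. Let $S$ be the effective domain of $f$, and let $g$ and $g_J$ be the conjugates of $f$ and $f_J$. We write $e^s$ for the $s$th coordinate vector, $[\cdot]^+$ for the positive part, and $\mathbf P$, $\mathbf E$ for probability and expectation. We adopt the assumptions of Tseng [1]:

**Assumption A:** $f$ is strictly convex and lower semicontinuous, its restriction to $S$ is continuous, and $g$ is finite everywhere.

**Assumption B:** $S$ is the intersection of convex sets $S^1$ and $S^2$, the closure of $S^1$ is polyhedral, and some point of $S^1\cap\mathrm{ri}(S^2)$ satisfies $Ex\ge b$.

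Then (P) has a unique solution $x^*$. The dual problem is to maximize $q(p)=\langle p,b\rangle-g(E^Tp)$ over $p\ge0$. The gradient of $q$ is $b-r(p)$, where $r(p)=E\chi(p)$ and $\chi(p)=\nabla g(E^Tp)$.

Dual coordinate ascent [1]-[3] changes one multiplier $p_s$ at a time. Suppose that the residual $\beta=b_s-r_s(p)$ is nonzero, and let $\sigma$ be its sign. Put $t=E^Tp$ and number the blocks that meet row $s$ from $1$ to $d$. For the $j$th such block $J$, define

$$h_j(\theta)=E_{sJ}\big(\nabla g_J(t_J+\sigma\theta E_{sJ}^T)-\nabla g_J(t_J)\big)/\beta,\qquad\theta\ge0. \tag{1.1}$$

Each $h_j$ is continuous, nondecreasing and zero at $0$. With $h=h_1+\dots+h_d$,

$$b_s-r_s(p+\sigma\lambda e^s)=(1-h(\lambda))\,\beta. \tag{1.2}$$

Thus $h(\lambda)$ is the fraction of the residual removed by the stepsize $\lambda$. The convergence theory accepts any $\lambda$ with $c\le h(\lambda)\le1$, where $c>0$ is fixed.

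In §7 of [1] such a stepsize is computed in parallel. In essence, one chooses positive *shares* $\rho_j$ whose sum is just below $1$, lets processor $j$ solve $h_j(\lambda_j)=\rho_j$, and takes

$$\lambda=\min_j\lambda_j. \tag{1.3}$$

This rule needs no Lipschitz constant, no bracket and no inner loop. However, it guarantees only $h(\lambda)\ge\min_j\rho_j$, which is less than $1/d$. The loss is visible in Table I of [1]. There the rule needs about five times as many iterations as exact line search when $d$ averages $10$, and about ten times as many when $d$ averages $20$.

This raises a question that does not seem to have been studied. Is the factor $d$ the price of parallel computation, and how much of it can a few more rounds recover? We answer it in the oracle model of §2, in which each processor answers $w$ queries in each of $k$ rounds. Throughout,

$$K=(w+1)^k-1,\qquad D=\min\{d,\log_2(1/\delta)\}, \tag{1.4}$$

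where $\delta\in[0,1/2]$ is the permitted probability of failure, and $D=d$ if $\delta=0$. Our results are as follows.

(i) The best fraction that a deterministic method can guarantee is $d^{-1/K}$, up to absolute constants. With one query per processor per round, the successive orders are $d^{-1},d^{-1/3},d^{-1/7},\dots$. The lower bound holds even for differentiable, strongly convex, piecewise quadratic costs, of unrestricted condition number.

(ii) A randomized method can guarantee a fraction of order $D^{-1/K}$ in $k+2$ rounds, and no more than this order in $k$ rounds. Any fixed fraction in $(0,1)$ takes $\log_{w+1}\log_2(2D)+O(1)$ rounds.

(iii) For $k=w=1$, the fraction $1/d$ is optimal, even in expectation, among methods that never overshoot. If the shares in (1.3) are unrestricted, independent exponential shares maximize the worst case probability of obtaining $c\le h(\lambda)\le1$, for fixed $c$ and $d\to\infty$.

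We describe the model in §2, give the algorithms in §3 and prove the lower bound in §4. In §5 we treat a single round, and in §6 we return to (P). Earlier work is discussed in §7, and §8 concludes.

## 2. Parallel Stepsize Protocols

Let $d\ge2$ and $k,w\ge1$. An *instance* is a family of continuous nondecreasing functions $h_1,\dots,h_d$ on $[0,\infty)$ with $h_j(0)=0$ and $h(\infty)\ge1$. Values at $\infty$ denote limits.

Every instance with unbounded $h_j$'s comes from a problem (P). To see this, put $h_j(\theta)=\theta$ for $\theta<0$, and let $f_j$ be the conjugate of $g_j(\theta)=\int_0^\theta h_j$. Then $f_j$ is finite and strictly convex ([4], Theorem 26.3). With the single constraint $\sum_jx_j\ge1$, Assumptions A and B hold, and (1.1) at $p=0$ returns the given functions. If $h_j$ is strictly increasing and piecewise linear (always meaning finitely many pieces), then $f_j$ is differentiable, strongly convex and piecewise quadratic.

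A *probe* of processor $j$ is a line

$$\{(\theta,y)\mid\gamma_1\theta+\gamma_2y=\gamma_3\},\qquad\gamma_1,\gamma_2,\gamma_3\ge0,\quad\gamma_1+\gamma_2>0. \tag{2.1}$$

The *reply* consists of the first point $(\theta,h_j(\theta))$ of the graph of $h_j$ on this line, the integral $\int_0^\theta h_j$, and the germ of $h_j$ at $\theta$. So it includes the change in the dual function term of that block and all derivatives that exist at $\theta$.

A vertical line evaluates $h_j$, and a sloping line computes a proximal point. A horizontal line, which we call a *level probe*, inverts $h_j$. Only a level probe can miss the graph, and then the reply is $(\infty,h_j(\infty))$.

A deterministic *protocol* runs for $k$ rounds. In each round it sends at most $w$ probes to each processor, chosen as an arbitrary function of all earlier replies. It then outputs a finite $\lambda\ge0$. Computation between rounds is not counted. A randomized protocol is a random choice of a deterministic one, with the usual measurability.

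A protocol *attains the fraction $c$ with risk $\delta$* if

$$\mathbf P\big(c\le h(\lambda)\le1\big)\ge1-\delta\quad\text{for every instance.}$$

It is *safe* if $h(\lambda)\le1$ for every instance and every outcome of its random choices.

The protocols of §3 are safe, use only level probes and evaluations, and ignore integrals and germs. The lower bound of §4 applies to all protocols.

## 3. Cap Reduction Algorithm

A vector $u\ge0$ is a vector of *caps* if $h_j(\theta)\le u_j$ for all $j$ whenever $h(\theta)<1$. Its *total* is $\sum_ju_j$. The vector $(1,\dots,1)$ always gives caps of total $d$.

More generally, given $\varepsilon>0$, we call a pair $(u,\zeta)$ with $u\ge0$ and $0<\zeta\le\infty$ an *$\varepsilon$-certificate* if

$$h_j(\theta)\le u_j\ \text{ for all } j,\ \text{ whenever }\theta\le\zeta\text{ and }h(\theta)<1, \tag{3.1a}$$

$$\zeta=\infty\quad\text{or}\quad h(\zeta)\ge\varepsilon. \tag{3.1b}$$

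The following iteration takes one round and has a parameter $\phi\in(0,1)$.

**Cap Reduction (CR) Iteration**

Given an $\varepsilon$-certificate $(u,\zeta)$:

1. Probe processor $j$ at the levels $\phi^iu_j$, $i=1,\dots,w$. Let $\lambda_{ji}\in[0,\infty]$ be the abscissas of the replies.
2. For finite $\theta$, let $\ell_j(\theta)$ be the largest level $\phi^iu_j$ with $\lambda_{ji}\le\theta$, or $0$ if there is none. Let $\xi$ be the least $\theta$ with $\sum_j\ell_j(\theta)\ge\varepsilon$, or $\infty$ if there is none.
3. Set $\zeta'=\min\{\zeta,\xi\}$. Let $u_j'$ be the smallest level $\phi^iu_j$ with $\lambda_{ji}\ge\xi$, or $u_j$ if there is none.

Step 2 is a weighted selection among $wd$ numbers.

### 3.1 Deterministic Protocols

**Lemma 1** The pair $(u',\zeta')$ is an $\varepsilon$-certificate, and

$$\sum_ju_j'<\varepsilon/\phi+\phi^w\sum_ju_j. \tag{3.2}$$

*Proof:* Since $h_j\ge\ell_j$, we have $h(\xi)\ge\varepsilon$ if $\xi$ is finite. This gives (3.1b). If $u_j'=u_j$, then (3.1a) for $j$ is inherited. Otherwise $h_j$ does not reach the level $u_j'$ before $\xi$, so $h_j(\theta)\le u_j'$ for $\theta\le\xi$.

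Let $l_j$ be the largest level with $\lambda_{ji}<\xi$, or $0$ if there is none. By the definition of $\xi$, $\sum_jl_j<\varepsilon$. The replies are monotone in the level, so either $u_j'=l_j/\phi$ or $u_j'=\phi^wu_j$. Summing gives (3.2). Q.E.D.

**Lemma 2** Suppose that caps of total at most $U$ are known, where $U\ge1$.

(a) In $k$ rounds one can find $\lambda$ with $\frac14U^{-1/K}\le h(\lambda)<1$.

(b) If $U>8$ and $K+1\ge\log_2U$, then in $k$ rounds one can find caps of total at most $8$.

*Proof:* Let $0<\varepsilon\le U/4$, and start from the $\varepsilon$-certificate $(u,\infty)$. Put

$$z_t=(U/4\varepsilon)^{(w+1)^{-t}}\ge1,\qquad t=0,\dots,k,$$

and use $\phi=1/(2z_t)$ in round $t$. If the total before this round is at most $4\varepsilon z_{t-1}=4\varepsilon z_t^{w+1}$, then by (3.2) the total after it is less than

$$2\varepsilon z_t+2^{-w}\cdot4\varepsilon z_t\le4\varepsilon z_t.$$

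So after $k$ rounds we hold an $\varepsilon$-certificate $(u,\zeta)$ with

$$\sum_ju_j<4\varepsilon\,(U/4\varepsilon)^{1/(K+1)}. \tag{3.3}$$

For (a), take $\varepsilon=\frac14U^{-1/K}$. The right side of (3.3) then equals $1$. Since $h$ is continuous and $h(\infty)\ge1$, some $\theta$ satisfies $\sum_ju_j<h(\theta)<1$. By (3.1a), this $\theta$ exceeds $\zeta$. Hence $\zeta$ is finite and $\varepsilon\le h(\zeta)<1$, and we output $\lambda=\zeta$.

For (b), take $\varepsilon=1$. The right side of (3.3) is at most $8$. By (3.1b), $h(\theta)<1$ implies $\theta<\zeta$, so $u$ is a vector of caps. Q.E.D.

Taking $U=d$ in Lemma 2 (a) gives the first main result.

**Proposition 1** A safe deterministic protocol attains the fraction $\frac14d^{-1/K}$ in $k$ rounds.

In particular, with $w=1$ the fraction $1/8$ is attained in $\lceil\log_2\log_2(2d)\rceil$ rounds. Five rounds suffice for every $d\le2^{31}$.

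### 3.2 A Random Start

Two random rounds can replace the initial total $d$ by a number that depends only on the risk.

**Lemma 3** For each integer $L\ge1$, there is a randomized two round procedure, with one probe per processor per round, that returns caps of total at most $6L$ or reports failure. It reports failure with probability at most $3\cdot2^{-L}$.

*Proof:* Draw independent exponential levels $\rho_j$ of mean $1$, and let $\lambda_j$ be the abscissas of the replies. Let $\zeta$ be the $L$th smallest of them, with $\zeta=\infty$ if fewer than $L$ are finite. If $\zeta$ is finite, evaluate every $h_j(\zeta)$ in the second round. Set

$$u_j=1\ \text{ if }\lambda_j<\zeta,\qquad u_j=\min\{h_j(\zeta),1\}\ \text{ otherwise.}$$

When $\zeta=\infty$, the values needed here are contained in the first replies. Report failure if $\zeta$ is finite and $h(\zeta)<1$, or if $\sum_ju_j>6L$. In the remaining case $h(\theta)<1$ implies $\theta<\zeta$, so $u$ is a vector of caps.

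To bound the first kind of failure, let $v_j=\sup\{h_j(\theta)\mid h(\theta)<1\}$. By monotonicity, $\sum_jv_j\le1$. If $h(\zeta)<1$, then $\rho_j\le v_j$ for at least $L$ indices $j$. Since $\mathbf P(\rho_j\le v_j)\le v_j$, a union bound over sets of $L$ indices shows that this has probability at most

$$\Big(\sum_jv_j\Big)^L\Big/L!\le2^{1-L}.$$

For the second kind, let $H(\theta)=\sum_j\min\{h_j(\theta),1\}$. If $\sum_ju_j>6L$, then $H(\zeta)>5L$. So we may assume that $H(\infty)>5L$, and fix a finite $\theta'$ with $H(\theta')=5L$. Let $N$ count the indices with $\rho_j\le h_j(\theta')$. Then $H(\zeta)>5L$ implies $\zeta>\theta'$, and hence $N<L$. The variable $N$ is a sum of independent indicators with

$$\mathbf EN=\sum_j\big(1-e^{-h_j(\theta')}\big)\ge5L(1-1/e).$$

Therefore $\mathbf P(N<L)\le2^L\,\mathbf E\,2^{-N}\le2^Le^{-\mathbf EN/2}\le2^{-L}$, because $\frac52(1-1/e)>\ln4$. Q.E.D.

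**Proposition 2** For $0<\delta\le1/2$, a safe protocol attains the fraction $\frac14(24D)^{-1/K}$ with risk $\delta$ in $k+2$ rounds.

*Proof:* If $D=d$, use Proposition 1. Otherwise apply Lemma 3 with $L=\lceil\log_2(3/\delta)\rceil\le4D$. On failure, output $0$. On success, apply Lemma 2 (a) with $U=24D$. Q.E.D.

### 3.3 Fractions Close to One

The term that depends on $D$ is paid only once, whatever accuracy is required.

**Proposition 3** For $0<\alpha<1$ and $0\le\delta\le1/2$, a safe protocol attains the fraction $1-\alpha$ with risk $\delta$ in

$$\log_{w+1}\log_2(2D)+O(\log(2/\alpha))$$

rounds. The implied constant is absolute, and the protocol is deterministic if $\delta=0$.

*Proof:* Obtain caps of total at most $24D$ as in the proof of Proposition 2, and output $0$ on failure. By Lemma 2 (b), a further $\log_{w+1}\log_2(2D)+O(1)$ rounds give caps $u$ of total at most $8$.

Now repeat the following stage. By Lemma 2 (a), one round gives $\lambda$ with $1/32\le h(\lambda)<1$. In a second round evaluate each $h_j(\lambda)$, and let $F=1/(1-h(\lambda))\ge32/31$. If the product of the factors $F$ found so far is at least $1/\alpha$, output the sum of the steps taken.

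Otherwise pass to the instance

$$\tilde h_j(\theta)=F\,\big(h_j(\lambda+\theta)-h_j(\lambda)\big).$$

Its level probes and evaluations can be answered by those of $h_j$, and it has the caps $Fu$. Lemma 2 (b) restores a total of at most $8$ in $O(\log\log(8F))=O(\log F)$ rounds, which ends the stage.

The last stage takes two rounds. The factors $F$ of the other stages have product less than $1/\alpha$, so those stages take $O(\log(1/\alpha))$ rounds in all. Q.E.D.

## 4. Main Lower Bound Theorem

We build a hard instance round by round, hiding a large rise of $h$ inside a shrinking interval. Three lemmas are needed. The first lets us move the rise without changing any integral that has been revealed.

**Lemma 4** Let $0<y_1<y_2<1$. For all $t_1<t_2$ sufficiently close to $1/2$, there is a continuous, strictly increasing, piecewise linear $\varphi$ on $[0,1]$ that is affine on $[t_1,t_2]$ and satisfies

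$$\varphi(0)=0,\quad\varphi(t_1)=y_1,\quad\varphi(t_2)=y_2,\quad\varphi(1)=1,\quad\int_0^1\varphi=\tfrac12.$$

*Proof:* The functions that satisfy every condition but the last form a convex set, so their integrals form an interval. With $M=(t_2-t_1)(y_1+y_2)/2$, its endpoints are $M+(1-t_2)y_2$ and $t_1y_1+M+1-t_2$. As $t_1,t_2\to1/2$, these tend to $y_2/2<1/2$ and $(1+y_1)/2>1/2$. Q.E.D.

For $0<\phi\le1/8$, define

$$Y_i=\big[\phi^{i+1},\ \phi^{i+1}+\phi^i/2\big],\qquad i=0,\dots,w. \tag{4.1}$$

These $w+1$ closed intervals are disjoint and lie in $(0,1)$.

**Lemma 5** Let $0<u\le1\le V$, and let $I$ be a finite set with $|I|u\phi^w\ge4V$. Suppose that each $j\in I$ has at most $w$ real numbers, called its marks. Then there are an index $i$ and a set $I'\subseteq I$ such that no $j\in I'$ has a mark in $Y_i$, and

$$V\le|I'|\,u\phi^i/2\le3V/2. \tag{4.2}$$

*Proof:* Each $j$ leaves some $Y_i$ unmarked. Since $\sum_{i=0}^w2^{i-w-1}<1$, some $Y_i$ is left unmarked by at least $2^{i-w-1}|I|$ elements. Give each of them the weight $u\phi^i/2\le V/2$. Their total weight is at least

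$$\tfrac14|I|u\phi^w(2\phi)^{i-w}\ge V.$$

Add them to $I'$ one at a time until the weight first reaches $V$. Q.E.D.

**Lemma 6** Let $n$ be an integer with $64^K\le n\le d$. For every protocol there is an instance, with strictly increasing piecewise linear $h_j$'s, on which the condition

$$64\,n^{-1/K}\le h(\lambda)\le1 \tag{4.3}$$

fails with probability greater than $2^{-2Kn}$.

*Proof:* A *position* consists of

- an instance $(h_j)$ of strictly increasing piecewise linear functions,
- a window $[a_1,a_2]$ with $0<a_1<a_2$,
- a set $I$ of *live* processors and a number $u\in(0,1]$, such that each live $h_j$ is affine on the window and rises by $u$ across it.

Its *mass* is $|I|u$, and its *load* is

$$\sum_{j\in I}h_j(a_1)+\sum_{j\notin I}h_j(a_2).$$

The *box* of a live processor is $[a_1,a_2]\times[h_j(a_1),h_j(a_2)]$. An instance is *compatible* with the position if it differs from $(h_j)$ only for live $j$ and only inside the window, and each of its functions has the same integral over the window as the corresponding $h_j$.

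A probe of a processor that is not live has the same reply on all compatible instances. So does a probe of a live processor that misses its box. Indeed, the line then meets the graph at a point outside the closed window, where both the germ and the integral from $0$ are fixed.

Put $\psi=n^{-1/K}\le1/64$ and

$$m_t=(w+1)^{k-t},\qquad V_t=2^{t-k}\psi^{1-m_t},\qquad\phi_t=8\psi^{m_t}.$$

Then $\phi_t\le1/8$ and $V_0=2^{-k}n$. Also $V_t\ge1$, because $m_t-1\ge k-t$. Direct calculation gives, for $1\le t\le k$,

$$V_{t-1}\phi_t^w=\tfrac12\,8^wV_t\ge4V_t,\qquad4\phi_tV_t=32\psi\,2^{t-k}. \tag{4.4}$$

In position $0$ the window is $[1,2]$, there are $n$ live processors, and $u=1$. Each $h_j$ has slope $\eta_0>0$, except that the live ones have slope $1$ on $[1,\infty)$. We take $\eta_0$ so small that the load is less than $64\psi\,2^{-k}$. Let $\Omega_0$ be the set of all outcomes of the random choices of the protocol.

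We construct positions $1,\dots,k$ and events $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_k$ such that:

(a) position $t$ has mass at least $V_t$, and its load exceeds that of position $t-1$ by at most $4\phi_tV_t$;

(b) for each outcome in $\Omega_t$, the replies of rounds $1,\dots,t$ are the same on all instances compatible with position $t$;

(c) $\mathbf P(\Omega_t)\ge\mathbf P(\Omega_{t-1})/(2^{n+1}(w+1))$.

Suppose that position $t-1$ and $\Omega_{t-1}$ are given. For each outcome in $\Omega_{t-1}$, the probes of round $t$ are the same on all compatible instances. Rescale every box to the unit square. The marks of a live processor are the heights, at abscissa $1/2$, of the nonvertical lines sent to it in this round.

By (4.4), Lemma 5 applies with $\phi=\phi_t$ and $V=V_t$, and gives a pair $(i,I')$ for each outcome. There are at most $(w+1)2^n$ possible pairs. Hence one pair is valid on an event $\Omega'\subseteq\Omega_{t-1}$ with

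$$\mathbf P(\Omega')\ge\mathbf P(\Omega_{t-1})/\big((w+1)2^n\big).$$

Fix this pair. For each outcome in $\Omega'$ and all sufficiently small $\tau>0$, every line sent to a processor in $I'$ in this round misses the rectangle

$$\big[\tfrac12+\tau,\ \tfrac12+2\tau\big]\times Y_i. \tag{4.5}$$

For a nonvertical line this holds because its mark lies outside the closed set $Y_i$. For a vertical line it is clear. So for all small $\tau$, the outcomes in $\Omega'$ whose lines all miss (4.5) have probability at least $\mathbf P(\Omega')/2$. These outcomes will form $\Omega_t$, which gives (c).

Choose $\eta\in(0,1)$ with $d\eta\le\phi_tV_t$. Fix $\tau$ as above, and so small that Lemma 4 applies with $[t_1,t_2]=[\frac12+\tau,\frac12+2\tau]$, both for $[y_1,y_2]=Y_i$ and for $[y_1,y_2]=[\eta/2,\eta]$. Inside the old box, replace $h_j$ by the first of the two resulting functions if $j\in I'$, and by the second if $j\in I\setminus I'$.

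Position $t$ has these functions, the window that corresponds to $[t_1,t_2]$, the live set $I'$ and the rise $u\phi_t^i/2$. Every instance compatible with it is compatible with position $t-1$, and its boxes are the rectangles (4.5). This proves (b). By (4.2), the mass is at least $V_t$, and the load grows by at most

$$|I'|u\phi_t^{i+1}+d\eta\le3\phi_tV_t+\phi_tV_t.$$

This proves (a).

Position $k$ has mass at least $1$. By (4.4), its load is less than

$$64\psi\,2^{-k}+32\psi\sum_{t=1}^k2^{t-k}=64\psi.$$

Let $\theta_0$ be the midpoint of its window. We apply Lemma 4 to all live processors in two ways.

- With $t_1>1/2$ and $y_2$ close to $0$, we get a compatible instance with $h(\theta_0)<64\psi$.
- With $t_2<1/2$ and $y_2$ close to $1$, we get a compatible instance with $h(\theta_0)\ge h(a_1)+y_2|I|u>1$. Here we use $h(a_1)>0$.

For each outcome in $\Omega_k$, the output $\lambda$ is the same on these two instances. It violates (4.3) on the first if $\lambda\le\theta_0$, and on the second otherwise. So on one of them the probability of failure is at least

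$$\tfrac12\mathbf P(\Omega_k)\ge\frac{2^{-1-k(n+1)}}{K+1}\ge2^{-1-K(n+2)}>2^{-2Kn},$$

where we used $k\le K$, $K+1\le2^K$ and $n\ge64$. Q.E.D.

We can now prove the main result of this section.

**Proposition 4** Suppose that a protocol with $k$ rounds, safe or not, attains the fraction $c$ with risk $\delta$.

(a) If $\delta=0$, then $c\le64\,d^{-1/K}$.

(b) If $0<\delta\le1/2$, then $c\le256\,D^{-1/K}$.

Both bounds remain true if the protocol has to succeed only on instances that come from differentiable, strongly convex, piecewise quadratic separable costs.

*Proof:* Let $n$ be an integer with $1\le n\le d$ and $\delta\le2^{-2Kn}$. Then $c\le64\,n^{-1/K}$. This follows from Lemma 6 if $n\ge64^K$, and from $c\le1$ otherwise. Taking $n=d$ proves (a).

For (b), take $n=\lfloor D/(2K)\rfloor$, so that $2^{-2Kn}\ge2^{-D}\ge\delta$. If $n\ge1$, then $n\ge D/(4K)\ge D/4^K$, and the bound follows. If $n=0$, then $D<2K\le2^K$, and the stated bound exceeds $1$. The last assertion follows from §2 and the form of the instances in Lemma 6. Q.E.D.

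**Corollary 4** Fix $c\in(0,1)$. For $0\le\delta\le1/2$, the least number of rounds in which the fraction $c$ can be attained with risk $\delta$ is

$$\log_{w+1}\log_2(2D)+O(1),$$

where the implied constant depends only on $c$.

*Proof:* Proposition 3 gives the upper bound. Proposition 4 gives $K\log_2(256/c)\ge\log_2D$, and therefore $(w+1)^k=K+1\ge\log_2(2D)/\log_2(256/c)$. Q.E.D.

**Notes:**

1. Up to absolute constants, the deterministic guarantee depends on $k$ and $w$ only through $K$. So $k$ rounds of one probe are worth as much as one round of $2^k-1$ probes.
2. All the instances built in Lemma 6 have $h_j(\theta)=\eta_0\theta$ on $[0,1]$. Knowing the growth rates of the $h_j$ near $0$ in advance, as suggested in §7.1 of [1], therefore does not remove the lower bound.
3. Let $w=1$, and require a guarantee that holds for every $d$. By Corollary 4, the best risk for halving the residual in $k$ rounds is $\exp(-\exp(\Theta(2^k)))$ as $k\to\infty$.

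## 5. Choosing the Shares

In this section $k=w=1$. Rule (1.3) with equal shares is safe and attains every fraction below $1/d$. We first show that this cannot be improved by a safe protocol, and then drop the requirement of safety.

### 5.1 Safe Rules

**Proposition 5** For every safe randomized protocol with $k=w=1$, the infimum of $\mathbf E\,h(\lambda)$ over all instances is at most $1/d$.

*Proof:* We may assume that every processor receives a probe. Fix $\varepsilon>0$. For an index $i$ and $\tau\in(0,1)$, take the instance

$$h_i(\theta)=(\theta/\tau^2)^\varepsilon,\qquad h_j(\theta)=(\theta/\tau)^\varepsilon\quad(j\ne i),$$

and let $Z_i(\tau)$ be the resulting value of $h(\lambda)$. Fix the random choices, let $(\theta_j,y_j)$ be the points returned, and suppose that $\lambda>0$.

First, $\lambda\le\theta_j$ for all $j$. Otherwise we could raise $h_j$ beyond $(\theta_j+\lambda)/2$ so that $h_j(\lambda)>1$, without changing the reply. It follows that

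$$Z_i(\tau)\le(1+d\tau^\varepsilon)\,h_i(\lambda)\le(1+d\tau^\varepsilon)\,y_i. \tag{5.1}$$

Second, the mean of $h_j$ on $[0,\theta_j]$ is $y_j/(1+\varepsilon)$. For small $\eta>0$, replace $h_j$ on $[0,\theta_j-\eta]$ by the continuous function with the same endpoint values and the same integral that is constant on $[\eta,\theta_j-2\eta]$ and affine on the two remaining pieces. As $\eta\to0$, the constant tends to $y_j/(1+\varepsilon)<y_j$. So for small $\eta$ the new function is nondecreasing and gives the same reply. Applying safety to the modified instance and letting $\eta\to0$ yields

$$\sum_jy_j\le1+\varepsilon. \tag{5.2}$$

Now let $\tau\to0$, with the random choices still fixed. Each $y_j$ tends to a limit $\bar y_j$ that does not depend on $i$. In the notation of (2.1), this limit is $\gamma_3/\gamma_2$ if $\gamma_2>0$, is $\infty$ if $\gamma_2=0<\gamma_3$, and is $0$ otherwise.

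If $\sum_j\bar y_j>1+\varepsilon$, then (5.2) forces $\lambda=0$ for all small $\tau$. If not, (5.1) gives $\limsup Z_i(\tau)\le\bar y_i$. In both cases $\limsup\sum_iZ_i(\tau)\le1+\varepsilon$. Since $0\le Z_i\le1$, Fatou's lemma gives

$$\limsup_{\tau\to0}\sum_i\mathbf E\,Z_i(\tau)\le1+\varepsilon.$$

The smallest of the $d$ terms is at most their mean, and $\varepsilon$ was arbitrary. Q.E.D.

### 5.2 Exponential Shares

A *minimum rule* draws a vector of positive shares from an arbitrary joint distribution, sends them as level probes, and takes $\lambda$ from (1.3). The value $\lambda=\infty$ counts as a failure. For $0<c<1$, put

$$\pi(c)=\max_{0\le z\le1}(z^c-z)=(1-c)\,c^{c/(1-c)}.$$

Part (a) below is the continuous form of a sampling device in ([5], §4.3). Part (b) shows that no other distribution of shares is asymptotically better.

**Proposition 6**

(a) Let the shares be independent and exponential with rate $\nu$. Then, for every instance, $h(\lambda)$ has density $\nu e^{-\nu z}$ on $(0,1)$. For $\nu=\ln(1/c)/(1-c)$, the event $c\le h(\lambda)<1$ has probability $\pi(c)$.

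(b) For every minimum rule and every integer $N>1/c$, there is an instance with

$$\mathbf P\big(c\le h(\lambda)\le1\big)\le\pi(c-1/N)+N^2/(2d).$$

For fixed $c$ and $N=\lceil d^{1/3}\rceil$, this bound is $\pi(c)+O(d^{-1/3})$ as $d\to\infty$.

*Proof:* (a) We have $\lambda>\theta$ if and only if $\rho_j>h_j(\theta)$ for all $j$. Hence $\mathbf P(\lambda>\theta)=e^{-\nu h(\theta)}$. For $0\le z<1$, apply this to the largest $\theta$ with $h(\theta)=z$, to get $\mathbf P(h(\lambda)>z)=e^{-\nu z}$. The event in question thus has probability $e^{-\nu c}-e^{-\nu}$, which equals $\pi(c)$ for the stated $\nu$.

(b) Draw $j_1,\dots,j_N$ uniformly from $\{1,\dots,d\}$, independently of each other and of the shares. Put

$$h_j(\theta)=[\theta-N]^++\frac1N\sum_{i:\,j_i=j}\min\{[\theta-i+1]^+,1\}.$$

Then $h(\theta)=\theta/N$ on $[0,N]$, and $h(\theta)>1$ for $\theta>N$. The indices $j_i$ are distinct except with probability at most $N^2/(2d)$.

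Let $T$ be the first $i$ with $\rho_{j_i}\le1/N$, or $\infty$ if there is none. When the indices are distinct, $T-1<\lambda\le T$ if $T$ is finite, and $\lambda>N$ otherwise. Success then requires $cN\le T\le N$. Condition on the shares, and let $z$ be the proportion of them that exceed $1/N$. The conditional probability of $cN\le T\le N$ is

$$z^{\lceil cN\rceil-1}-z^N\le(z^N)^{c-1/N}-z^N\le\pi(c-1/N).$$

So the bound holds on average over the random instance, and hence for some instance. Q.E.D.

**Note:** A second round can evaluate $h(\lambda)$ and replace $\lambda$ by $0$ if it is infinite or overshoots. With $\nu=2$, the resulting safe protocol has $\mathbf E\,h(\lambda)\ge(1-3e^{-2})/2>0.29$ on every instance. By Propositions 5 and 4 (a), no guarantee independent of $d$ is possible for a safe protocol with $w=1$ if either the second round or the randomization is removed.

## 6. Application to Dual Coordinate Ascent

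Fix $c\in(0,1)$ and a protocol that attains the fraction $c$ with some risk less than $1$.

**Parallel Single Coordinate Iteration**

Given $p\ge0$, choose $s$ and let $\beta=b_s-r_s(p)$.

1. If $\beta=0$, set $p'=p$.
2. If $\beta<0$ and $r_s(p-p_se^s)\ge b_s$, set $p'=p-p_se^s$.
3. Otherwise run the protocol on the functions (1.1), repeating it independently until an evaluation confirms $c\le h(\lambda)\le1$. Set $p'=p+\sigma\lambda e^s$.

The order of relaxation is *essentially cyclic* if, for some $T$, every coordinate is chosen in any $T$ consecutive iterations. We use the following special case of Proposition 1 (a) and Lemma 5 in [1].

*Let Assumptions A and B hold, and let nonnegative iterates be generated by changing one coordinate at a time in essentially cyclic order. Suppose that, for some constant $C>0$, every step satisfies*

$$(p_s'-p_s)\,(b_s-r_s(p'))\ge0, \tag{6.1a}$$

$$\big|p_s'-[p_s'+b_s-r_s(p')]^+\big|\le C\,|r_s(p')-r_s(p)|. \tag{6.1b}$$

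*Then the vectors $\chi(p)$ converge to $x^*$.*

**Proposition 7** Let Assumptions A and B hold, and let the order be essentially cyclic. Then, with probability one, every iteration above terminates and the vectors $\chi(p)$ converge to $x^*$. For a deterministic protocol this holds without exception.

*Proof:* We first check that (1.1) is an instance in Step 3. If $\beta<0$, then $h(p_s)>1$ by (1.2). This also gives $\lambda<p_s$, so that $p'\ge0$. If $\beta>0$ and $h(\infty)<1$, then by (1.2) the function $q$ is unbounded above along $e^s$. That contradicts weak duality, since (P) is feasible. Hence each run succeeds with a probability bounded away from zero, and Step 3 terminates with probability one.

In all three steps the residual does not change sign, and $p_s$ moves in the direction of the residual or not at all. This gives (6.1a). In Steps 1 and 2 the left side of (6.1b) is zero. In Step 3 it is at most $|b_s-r_s(p')|\le(1-c)|\beta|$, while $|r_s(p')-r_s(p)|\ge c|\beta|$. So (6.1b) holds with $C=(1-c)/c$. Q.E.D.

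For example, take $c=1/2$ and exponential shares of rate $\ln4$. By Proposition 6 (a), Step 3 needs at most four trials on average, for all costs and all $d$. Each trial requires one minimum and one sum over the processors.

## 7. Relation to Known Methods

**Line search and resource allocation.** Solving $h(\lambda)=1$ is the dual of a separable resource allocation problem; see the survey [6]. Nielsen and Zenios [7] implemented and compared four iterative parallel methods for such problems. Bisection, secant and Newton iterations on $h$ are protocols in the sense of §2, so Proposition 4 applies to them. It does not apply to methods that read a global description of the costs, such as a list of breakpoints.

Frederickson and Johnson [8] and Hochbaum [9] give tight bounds on the sequential work for selection in sorted columns and for resource allocation. Discarding ranges by a selection among sampled values, as the CR iteration does, is an idea from that literature. To our knowledge, the fraction attainable in $k$ rounds with a limit on the probes of each processor has not been determined before.

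**Random sampling.** Hübschle-Schneider, Sanders and Müller ([5], §4.3) find an element of approximately prescribed rank in distributed sorted lists. They draw a geometric position in each list, take the minimum, and check its rank by a sum. Proposition 6 (a) and the constant expected number of trials are the continuous form of their method. Order statistics of random ranks are also a standard tool for estimating sizes [10]. What we add on the randomized side is the optimality statement of Proposition 6 (b), Proposition 5, and the tight dependence on the risk. Independent repetition needs on the order of $\log(1/\delta)$ rounds to reach risk $\delta$. By Corollary 4, the optimal number for $w=1$ and unbounded $d$ is $\log_2\log\log(1/\delta)+O(1)$ as $\delta\to0$.

**Lower bounds.** Lemma 6 is a resisting oracle argument in the sense of Nemirovsky and Yudin [11]. The doubling of exponents from round to round recalls Valiant's $\log\log$ bound for finding a maximum by parallel comparisons [12], where randomization also gives a constant number of rounds [13]. Brânzei, Paparas and Recker [14] study the number of rounds for evaluation and inversion queries on monotone functions in a different problem, proportional cake cutting. Our adversary must in addition answer proximal queries and keep the function values consistent.

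## 8. Conclusion and Extensions

In the oracle model of §2, the factor $1/d$ in the parallel stepsize rule of [1] is exactly the price of safety in one round with one probe per processor. With $k$ deterministic rounds of $w$ probes, the best guarantee has order $d^{-1/((w+1)^k-1)}$. Randomization with risk $\delta\le1/2$ replaces $d$ by $\min\{d,\log_2(1/\delta)\}$, at a cost of at most two rounds.

We have not optimized the constants, and the gap of two rounds between Propositions 2 and 4 (b) remains open. It would also be of interest to find the corresponding bounds for a block of multipliers. There the contributions of different processors can cancel, so the residual no longer supplies initial caps.
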